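# Stationarity conditions for the KKT system of variational inequalities with nonconvex constraint functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Xiao minimize the Fischer–Burmeister merit function of the KKT system of VIP(X,F) over the feasible region. They prove that a stationary point is a KKT point if the Jacobian of the Lagrangian is positive semidefinite on the whole space and positive definite on a cone. We show that the first hypothesis is needed only for a larger matrix, which contains a term quadratic in the multipliers. This term can absorb negative curvature of the constraints. For affine equality constraints and under the Mangasarian–Fromovitz condition, we compute the exact modulus of strong monotonicity above which all stationary points are KKT points, for all weightings of the complementarity terms. If moreover $X$ is compact and the constraint Hessians are locally Lipschitzian, we characterize the constraint systems for which the unweighted reformulation has a finite threshold. When $X$ is convex and the constraint functions are convex near their critical points, the characterizing property is quasiconvexity.

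*Key words:* Variational inequality problem, KKT system, Fischer–Burmeister function, stationary point, quasiconvex constraint.

## 1. Introduction

Let $U\subset R^n$ be open, let $F:U\to R^n$ be $C^1$, and let $h:U\to R^l$ and $g:U\to R^m$ be $C^2$. Suppose that $X:=\{x\in U\mid h(x)=0,\ g(x)\le0\}$ is nonempty. The variational inequality problem VIP(X,F) asks for $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. With $w:=(x,y,z)$, its KKT system reads

$$L(w):=F(x)+\nabla h(x)y+\nabla g(x)z=0,\quad h(x)=0,\quad g(x)\le0,\ z\ge0,\ g(x)^Tz=0. \tag{1.1}$$

The Fischer–Burmeister function $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ turns (1.1) into the equation

$$H(w):=(L(w),h(x),\Phi(w))=0,\qquad \Phi_i(w):=\phi(-g_i(x),z_i).$$

Descent methods for $\Psi:=\frac12\|H\|^2$ find stationary points, so one needs to know when these solve (1.1). We call a stationary point or local minimizer *spurious* if it does not.

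Facchinei, Fischer and Kanzow [7] studied the unconstrained minimization of $\Psi$. Facchinei, Fischer, Kanzow and Peng [8] added the constraint $z\ge0$; see [1] for a related smooth reformulation. Since $F$ may be well behaved only on $X$, Tong and Xiao [13] considered

$$\min\ \Psi(w)\quad\text{s.t.}\quad h(x)=0,\ g(x)\le0,\ z\ge0. \tag{1.2}$$

Their main result [13, Theorem 2.1] says that a stationary point $w$ of (1.2), with multiplier $\mu$ for $g(x)\le0$, solves (1.1) provided that

(a) $\nabla_xL(w)$ is positive semidefinite on $R^n$;

(b) $\nabla_xL(w)$ is positive definite on the cone

$$\mathcal C(w,\mu):=\{v\mid \nabla h(x)^Tv=0,\ \nabla g(x)^Tv\ge0,\ (z+\mu)^T\nabla g(x)^Tv=0\}.$$

The vector $z$ is not known in advance, and (a) holds for all $z\ge0$ only if every $\nabla^2g_i(x)$ is positive semidefinite. As an a priori guarantee, the theorem is therefore one for convex constraint functions. Another known type of condition asks that $\nabla_xL$ be nonsingular and that $\nabla g^T(\nabla_xL)^{-1}\nabla g$ be a $P_0$-matrix (see [6] and [9]). Both types fail for simple quasiconvex constraints (Example 1 below), although such constraints have been standard in economics since Arrow and Enthoven [3]. The recent papers [2], [11] and [14] relax monotonicity for reformulations built on the projection onto $X$, in which the functions $g_i$ do not appear.

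This leaves two questions:

(1) Can (a) be weakened so that it becomes verifiable without convexity of the $g_i$?

(2) For exactly which constraints is (1.2) free of spurious stationary points for all sufficiently strongly monotone $F$?

Section 2 answers the first question. We start from the identity used in [7], [8] and [13], where the complementarity term is used through its sign. Our observation is that this term grows quadratically in $z$, whereas the curvature of the constraints enters only linearly. Adding multiples of $\nabla g_i\nabla g_i^T$ to make a quadratic form definite is a classical device [5], and the second-order theory of quasiconvexity is also classical [4].

Section 3 answers the second question for compact $X$ with affine equalities, under a constraint qualification and Lipschitz continuity of the Hessians. Section 4 treats the algorithm of [13] and gives examples, and Section 5 concludes.

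We use the following notation. $\nabla F$ is the transposed Jacobian, $\|\cdot\|$ is the Euclidean or spectral norm, and $t_+:=\max\{t,0\}$. We put $\mathcal I:=\{1,\dots,m\}$, $s_i:=-g_i(x)$ and $X^\circ:=\{x\in X\mid g(x)<0\}$. Arguments are omitted when they are clear.

When $h$ is affine, $T:=\{v\mid\nabla h^Tv=0\}$, and we disregard the trivial case $T=\{0\}$. We say that $F$ *has modulus* $\alpha$ if $v^T\nabla F(x)v\ge\alpha\|v\|^2$ for all $x\in X$ and $v\in T$. The Mangasarian–Fromovitz condition (MFCQ) means that $\nabla h$ has full column rank and that each $x\in X$ admits $u\in T$ with $\nabla g_i(x)^Tu<0$ whenever $g_i(x)=0$.

## 2. Stationarity Conditions

The proofs in this section allow weights $\rho_i>0$, and they allow us to impose only a subset $J\subseteq\mathcal I$ of the inequalities. So we consider

$$\min\ \tfrac12\|L(w)\|^2+\tfrac12\sum_{i\in\mathcal I}\rho_i\Phi_i(w)^2\quad\text{s.t.}\quad h(x)=0,\ g_i(x)\le0\ (i\in J),\ z\ge0. \tag{2.1}$$

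Problem (1.2) is the case $J=\mathcal I$, $\rho_i=1$.

Let $\psi:=\frac12\phi^2$. This function is $C^1$ (see [7]), and its gradient $(\psi_a,\psi_b)$ vanishes where $\phi=0$. Define

$$d(t):=\tfrac12\big(\sqrt{1+t^2}-1+t\big)^2\quad(t\ge0),\qquad\text{so that}\qquad \tfrac12t^2\le d(t)\le2t^2. \tag{2.2}$$

**Lemma 2.1** *Let $a\ne0$ and $b\ge0$.*

(i) *If $\phi(a,b)\ne0$, then $\psi_a$ and $\psi_b$ are nonzero and have the sign of $a$, and $\psi_a/\psi_b>b^2/(2a^2)$.*

(ii) *If $a>0$, then $\psi_a=d(b/a)\psi_b$ and $\psi_{bb}(a,0)=1$. If also $b>0$, then $\psi_b\le a^3/(2b^2)$ and $\psi_{bb}\ge-a^3/b^3$.*

*Proof.* With $r:=\sqrt{a^2+b^2}$ we have $\psi_a=-\phi\,(r-a)/r$ and $\psi_b=-\phi\,(r-b)/r$. If $\phi\ne0$, then $r>a$, $r>b$, and $-\phi$ has the sign of $a$. Moreover,

$$\frac{\psi_a}{\psi_b}=\frac{(r-a)(r+b)}{a^2}=\frac{(r-a+b)^2}{2a^2}.$$

This gives (i) and the first identity of (ii), which is trivial for $b=0$. The rest follows from $0\le-\phi\le a$, $r-b=a^2/(r+b)$ and $\psi_{bb}=(1-b/r)^2+\phi a^2/r^3$. □

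Write $p_i:=\psi_a(s_i,z_i)$ and $q_i:=\psi_b(s_i,z_i)$. A triple $(w,\nu,\mu)$ with $w$ feasible is a *stationary point* of (2.1) if $v:=L(w)$ satisfies

$$\begin{aligned}
&\nabla_xL(w)v-\sum_i\rho_ip_i\nabla g_i+\nabla h\,\nu+\nabla g\,\mu=0,\qquad \nabla h^Tv=0,\\
&\nabla g_i^Tv+\rho_iq_i\ge0,\quad\text{with equality if }z_i>0,\\
&\mu\ge0,\qquad \mu_is_i=0,\qquad \mu_i=0\ \ (i\notin J).
\end{aligned}\tag{2.3}$$

For (1.2) this is the definition in [13]. Denote

$$G(w):=\nabla_xL(w)+\frac12\sum_{i:\,g_i(x)\ne0}\frac{z_i^2}{g_i(x)^2}\,\nabla g_i(x)\nabla g_i(x)^T,$$

$$\mathcal S(w):=\{v\mid\nabla h(x)^Tv=0,\ \ \nabla g_i(x)^Tv=0\text{ whenever }g_i(x)=0<z_i\}.$$

**Theorem 2.1** *Let $(w,\nu,\mu)$ be a stationary point of (2.1), for instance of (1.2). Assume that*

(a′) *$G(w)$ is positive semidefinite on $\mathcal S(w)$;*

(b) *$\nabla_xL(w)$ is positive definite on $\mathcal C(w,\mu)$.*

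*Then $w$ solves (1.1).*

*Proof.* Multiplying the first equation of (2.3) by $v^T$ gives

$$0=v^T\nabla_xL\,v-\sum_i\rho_ip_i\nabla g_i^Tv+\sum_i\mu_i\nabla g_i^Tv. \tag{2.4}$$

If $s_i=0$, then $p_i=q_i=0$, so $\nabla g_i^Tv\ge0$, with equality when $z_i>0$. Hence $v\in\mathcal S(w)$, and every $\mu_i\nabla g_i^Tv$ is nonnegative.

For $s_i\neq0$ put

$$\Delta_i:=-\rho_ip_i\nabla g_i^Tv-\frac{z_i^2}{2s_i^2}(\nabla g_i^Tv)^2 .$$

There are three cases.

(i) $\Phi_i=0$. Then $z_i=p_i=0$ and $\Delta_i=0$.

(ii) $\Phi_i\ne0$ and $z_i>0$. Then $\nabla g_i^Tv=-\rho_iq_i\ne0$, and Lemma 2.1 gives
$$\Delta_i=\Big(\frac{p_i}{q_i}-\frac{z_i^2}{2s_i^2}\Big)(\nabla g_i^Tv)^2>0.$$

(iii) $\Phi_i\ne0$ and $z_i=0$. Then $s_i<0$, so $p_i,q_i<0$ and $\nabla g_i^Tv\ge-\rho_iq_i>0$. Again $\Delta_i>0$.

Now (2.4) becomes

$$0=v^TG(w)v+\sum_{s_i\ne0}\Delta_i+\sum_i\mu_i\nabla g_i^Tv .$$

By (a′) all terms are nonnegative, so all vanish. Thus $\Phi(w)=0$, which implies $q=0$ and $G(w)=\nabla_xL(w)$. It follows from (2.3) that $v\in\mathcal C(w,\mu)$, and we have $v^T\nabla_xL\,v=0$. By (b), $v=0$. Therefore $H(w)=0$. □

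**Remark 2.1** Since $G(w)-\nabla_xL(w)$ is positive semidefinite, Theorem 2.1 contains [13, Theorem 2.1]. The freedom in $J$ addresses the suggestion at the end of [13] to keep only some of the constraints.

From now on $h$ is affine. We next remove the multipliers from the hypotheses. For $v\in T$ let

$$\omega_i(x,v):=\frac{(-v^T\nabla^2g_i(x)v)_+}{|\nabla g_i(x)^Tv|}\in[0,\infty],\qquad 0/0:=0.$$

We call $g_i$ *tangentially convex at $x$* if $\omega_i(x,\cdot)$ is finite on $T$. This means that $v^T\nabla^2g_i(x)v\ge0$ for all $v\in T$ with $\nabla g_i(x)^Tv=0$.

**Theorem 2.2** *Let $h$ be affine and let $(w,\nu,\mu)$ be a stationary point of (2.1). Assume that every $g_i$ is tangentially convex at $x$, that*

$$v^T\nabla F(x)v\ \ge\ \frac12\sum_{i\in\mathcal I}g_i(x)^2\,\omega_i(x,v)^2\qquad\text{for all }v\in T, \tag{2.5}$$

*and that $\nabla F(x)$ is positive definite on $\{v\in T\mid\nabla g(x)^Tv\ge0\}$. Then $w$ solves (1.1).*

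*Proof.* Let $v\in\mathcal S(w)$. If $s_i=0$, then $z_i=0$ or $\nabla g_i^Tv=0$, so $z_iv^T\nabla^2g_iv\ge0$. If $s_i\ne0$, put $\xi:=z_i|\nabla g_i^Tv|$. Then

$$z_iv^T\nabla^2g_iv+\frac{z_i^2}{2s_i^2}(\nabla g_i^Tv)^2\ \ge\ -\omega_i\xi+\frac{\xi^2}{2s_i^2}\ \ge\ -\frac12s_i^2\omega_i^2 .$$

Summing and using (2.5) gives (a′).

If $0\ne v\in\mathcal C(w,\mu)$, then $\nabla g_i^Tv=0$ whenever $z_i>0$. Hence $v^T\nabla_xL\,v\ge v^T\nabla F\,v>0$, which is (b). Theorem 2.1 applies. □

The uniform version of tangential convexity is the following condition.

**(Q)** There is $c\ge0$ such that
$$v^T\nabla^2g_i(x)v\ge-c\,\|v\|\,|\nabla g_i(x)^Tv|\qquad\text{for all }i\in\mathcal I,\ x\in X,\ v\in T.$$

Since (Q) says that $\omega_i\le c\|v\|$, Theorem 2.2 yields a global statement.

**Corollary 2.1** *Let $h$ be affine and let (Q) hold. If $F$ has a modulus $\alpha>0$ with $\alpha\ge\frac12c^2\sup_X\|g\|^2$, then every stationary point of (1.2) solves (1.1).*

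If $g$ is bounded on $X$, any $F$ with a positive modulus meets this bound after multiplication by a large constant, which does not change VIP(X,F). The constant depends on $F$ only through its modulus.

To relate (Q) to quasiconvexity, let $\gamma_i(x)$ be the projection of $\nabla g_i(x)$ onto $T$. We call $x$ a *critical point* of $g_i$ if $\gamma_i(x)=0$.

**Lemma 2.2** *Let $h$ be affine and let MFCQ hold.*

(i) *$X^\circ$ is dense in $X$. If $g_i$ is tangentially convex at all points of $X^\circ$, then*

$$\|\gamma_i(x)\|\;v^T\nabla^2g_i(x)v\ge-2\|\nabla^2g_i(x)\|\,\|v\|\,|\nabla g_i(x)^Tv|\qquad(x\in X,\ v\in T). \tag{2.6}$$

(ii) *Let $X$ be compact and convex. Suppose that, for each $i$, every critical point of $g_i$ in $X$ has a neighborhood in $X$ where $\nabla^2g_i$ is positive semidefinite on $T$. Then (Q) holds if and only if every $g_i$ is quasiconvex on $X$.*

*Proof.* (i) If $u$ is an MFCQ direction at $x$, then $x+tu\in X^\circ$ for small $t>0$. This proves density, so by continuity it suffices to prove (2.6) on $X^\circ$. We may assume $\gamma_i(x)\ne0$. Write $v=v_0+v_1$ with $v_1$ parallel and $v_0$ orthogonal to $\gamma_i(x)$. Then

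$$v^T\nabla^2g_iv=v_0^T\nabla^2g_iv_0+(v+v_0)^T\nabla^2g_iv_1\ge-2\|\nabla^2g_i\|\,\|v\|\,\|v_1\|,$$

and $\|v_1\|=|\nabla g_i^Tv|/\|\gamma_i\|$.

(ii) A quasiconvex function has no strict local maximum inside a segment, so it is tangentially convex on $X^\circ$. By (2.6), the inequality in (Q) holds near each noncritical point with some constant. It holds near each critical point by assumption. Compactness gives (Q).

Conversely, let $f$ be the restriction of $g_i$ to a segment of $X$, parametrized with unit speed. Then $f''\ge-c|f'|$, so $\exp(ct)f'(t)$ is nondecreasing as long as $f'>0$. Once positive, $f'$ therefore stays positive, and $f$ is quasiconvex. □

**Remark 2.2** On compact sets, (Q) follows from the classical condition that $\nabla^2g_i+r\nabla g_i\nabla g_i^T$ be positive semidefinite for some constant $r\geq 0$ (see [4], [12]). It is strictly weaker. For $g=x_1/x_2-1$ and $x_2\ge1$ we have $v^T\nabla^2g\,v=-2(v_2/x_2)\nabla g^Tv$. So (Q) holds with $c=2$, while $\nabla^2g+r\nabla g\nabla g^T$ is indefinite for every $r$.

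## 3. Necessity of the Conditions

Throughout this section $h$ is affine, MFCQ holds, and $J=\mathcal I$. We first show how to produce spurious stationary points. For $x\in X^\circ$ and $z\ge0$ let

$$N(x,z):=\sum_i\big[z_i\nabla^2g_i(x)+d(z_i/s_i)\nabla g_i(x)\nabla g_i(x)^T\big].$$

**Lemma 3.1** *Let $x\in X^\circ$, $z\ge0$, $v\in T$ and $\alpha>0$ satisfy*

$$\rho_iq_i=(-\nabla g_i(x)^Tv)_+\quad(i\in\mathcal I),\qquad -v^TN(x,z)v>\alpha\|v\|^2. \tag{3.1}$$

*Then there is an affine $F$, with symmetric Jacobian and modulus $\alpha$, for which $w=(x,0,z)$ is a stationary point of (2.1) with $\nu=0$, $\mu=0$ and $L(w)=v\ne0$.*

*Proof.* Put $b:=-Nv-\alpha v$, so that $b^Tv>0$. Define

$$A:=\alpha I+\frac{bb^T}{b^Tv},\qquad F(x'):=A(x'-x)+v-\nabla g(x)z .$$

Then $L(w)=v$ and $(A+N)v=0$. Since $q_i>0$ exactly when $z_i>0$, the second line of (2.3) follows from (3.1). By Lemma 2.1, $\rho_ip_i=-d(z_i/s_i)\nabla g_i^Tv$ for all $i$. So the first equation of (2.3) is $(A+N)v=0$. □

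Let $d^*(\beta):=\max_{t\ge0}\{\beta t-d(t)\}$. This function is continuous and nondecreasing, and (2.2) gives

$$\tfrac18\beta_+^2\le d^*(\beta)\le\tfrac12\beta_+^2 . \tag{3.2}$$

Define

$$E(x,v):=\sum_{i:\,\nabla g_i(x)^Tv<0}(\nabla g_i^Tv)^2\;d^*\!\left(\frac{g_i(x)\,v^T\nabla^2g_i\,v}{(\nabla g_i^Tv)^2}\right),$$

$$\alpha^*:=\sup\{E(x,v)\mid x\in X,\ v\in T,\ \|v\|=1\}\in[0,\infty].$$

If $s_i>0$, the substitution $z_i=ts_i$ shows that the $i$th term of $E$ equals

$$\max_{z_i\ge0}\big\{-z_iv^T\nabla^2g_iv-d(z_i/s_i)(\nabla g_i^Tv)^2\big\}. \tag{3.3}$$

The terms are nonnegative, so $E$ is lower semicontinuous in $x$. Hence the supremum is unchanged if $x$ is restricted to $X^\circ$.

**Theorem 3.1** *Let $h$ be affine, let MFCQ hold, and let $J=\mathcal I$.*

(i) *If $F$ has modulus $\alpha>\alpha^*$, then for all positive weights every stationary point of (2.1) solves (1.1).*

(ii) *If $0<\alpha<\alpha^*$, there are positive weights and an affine $F$ with modulus $\alpha$ for which (2.1) has a spurious stationary point. For $m=1$ one can take $\rho_1=1$.*

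*Proof.* (i) Each $g_i$ is tangentially convex on $X^\circ$. Otherwise there are $x\in X^\circ$ and a unit vector $e\in T$ with $\nabla g_i^Te=0>e^T\nabla^2g_ie$. Then $\nabla g_i(x+te)^Te$ tends to zero through negative values as $t\downarrow0$, and (3.2) gives $E(x+te,e)\to\infty$. This contradicts $\alpha^*<\infty$. By MFCQ, $\gamma_i\ne0$ wherever $g_i$ is active. So (2.6) gives tangential convexity at those points too.

Let $w$ be stationary and put $v:=L(w)\in T$. If $s_i=0<z_i$, then $\nabla g_i^Tv=0$, so $v^T\nabla^2g_iv\ge0$. If $s_iz_i>0$, then $\nabla g_i^Tv=-\rho_iq_i<0$. Hence (2.4), Lemma 2.1 and (3.3) yield

$$0\ge v^T\nabla F\,v+\sum_{s_iz_i>0}\big[z_iv^T\nabla^2g_iv+d(z_i/s_i)(\nabla g_i^Tv)^2\big]\ge(\alpha-\alpha^*)\|v\|^2 .$$

Thus $v=0$. Then no index has $s_iz_i>0$, and $w$ solves (1.1).

(ii) Choose $x\in X^\circ$ and a unit vector $v\in T$ with $E(x,v)>\alpha$. If $\nabla g_i^Tv<0$, choose $z_i>0$ that nearly attains (3.3), and set $\rho_i:=-\nabla g_i^Tv/q_i$. Otherwise set $z_i:=0$ and $\rho_i:=1$. Then (3.1) holds and Lemma 3.1 applies. For $m=1$, replace $v$ by $v/\rho_1$ and the weight by $1$. □

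**Remark 3.1** The constant $\frac12$ in (2.5) cannot be lowered, even for (1.2). Take $n=m=1$, no equalities, and $g(x)=-x+\delta f(x)$, where $f\not\equiv0$ is smooth with compact support in $(0,\infty)$. The arguments of $d^*$ in $E$ are $O(\delta)$. Choosing $t=\beta$ in the definition of $d^*$ shows that $d^*(\beta)/\beta^2\to\frac12$ as $\beta\downarrow0$. So $\alpha^*/\max_Xg(x)^2\omega(x,1)^2\to\frac12$ as $\delta\downarrow0$, and Theorem 3.1(ii) applies.

We now answer the second question for problem (1.2) itself, with any number of inequalities and no freedom in the weights.

**Theorem 3.2** *Let $X$ be compact, let $h$ be affine, let MFCQ hold, and let each $\nabla^2g_i$ be locally Lipschitzian. The following are equivalent.*

(i) *Condition (Q) holds.*

(ii) *There is $\alpha>0$ such that, for every $F$ with modulus $\alpha$, every stationary point of (1.2) solves (1.1).*

(iii) *There is $\alpha>0$ such that, for every $C^\infty$ map $F$ with modulus $\alpha$, every strict local minimizer of (1.2) solves (1.1).*

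*Proof.* Corollary 2.1 gives (i)⇒(ii). Under MFCQ local minimizers are stationary, so (ii)⇒(iii). Suppose that (Q) fails, say for $g_1$, and fix $\alpha>0$. We construct a spurious strict local minimizer in four steps. For a point $x$ and a unit vector $e\in T$, write

$$\kappa:=-e^T\nabla^2g_1(x)e,\qquad \epsilon:=|\nabla g_1(x)^Te| .$$

*Step 1. There are $x^k\in X^\circ$, unit vectors $e^k\in T$ and a constant $C$ such that*

$$\kappa_k>0,\qquad\epsilon_k>0,\qquad\theta_k:=\frac{\epsilon_k}{\kappa_ks_1(x^k)}\to0,\qquad\epsilon_k\le Cs_j(x^k)\quad(j\in\mathcal I). \tag{3.4}$$

If $g_1$ is not tangentially convex at some $x\in X^\circ$, choose $e$ with $\epsilon=0<\kappa$. Then $x^k:=x+e/k$ and $e^k:=e$ satisfy (3.4) for large $k$.

Otherwise (2.6) holds for $g_1$. Since (Q) fails, there are $\hat x^k\in X$ and unit vectors $e^k\in T$ with $\hat\kappa_k>k\hat\epsilon_k$. By (2.6), $\gamma_1(\hat x^k)\to0$. Along a subsequence $\hat x^k\to\hat x$, where $\gamma_1(\hat x)=0$. So $s_1(\hat x)>0$ by MFCQ.

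Let $u$ be an MFCQ direction at $\hat x$, and put

$$\delta_k:=\hat\kappa_k/k\to0,\qquad x^k:=\hat x^k+\delta_ku .$$

For some $c_0>0$ and all large $k$ we have $s_j(x^k)\ge c_0\delta_k$ for every $j$. Indeed, $\nabla g_j^Tu$ is negative and bounded away from zero near $\hat x$ if $g_j(\hat x)=0$, and the other slacks stay away from zero. The Lipschitz continuity of $\nabla^2g_1$ and $\nabla g_1$ gives

$$\kappa_k=\hat\kappa_k+O(\delta_k)\ge\tfrac12k\delta_k,\qquad\epsilon_k\le\hat\epsilon_k+O(\delta_k)=O(\delta_k).$$

Finally $\epsilon_k>0$, by tangential convexity at $x^k\in X^\circ$. This proves (3.4).

*Step 2. A spurious stationary point.* We drop the index $k$; all limits are for $k\to\infty$. Choose the sign of $e$ so that $\nabla g_1^Te=-\epsilon$, and set

$$z_1:=\frac{s_1}{4\epsilon\theta},\qquad v:=\frac{\psi_b(s_1,z_1)}{\epsilon}\,e .$$

Then $q_1=-\nabla g_1^Tv$. Lemma 2.1(ii) gives $\|v\|\le8s_1\epsilon\theta^2$, so $\|v\|/s_j\to0$ for every $j$ by (3.4).

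We have $\psi_b(s,st)=s\psi_b(1,t)$, $\psi_b(1,0)=0$ and $\psi_{bb}(1,0)=1$. For $j\ge2$ we can therefore choose $z_j\ge0$ with

$$q_j=(-\nabla g_j^Tv)_+,\qquad z_j/s_j\to0.$$

Since $X$ is compact, these indices contribute $o(1)$ to $N(x,z)$. By (2.2),

$$-e^TN(x,z)e\ge z_1\kappa-2(z_1/s_1)^2\epsilon^2-o(1)=\frac1{8\theta^2}-o(1)\to\infty .$$

For large $k$, Lemma 3.1 with unit weights gives an affine $F$ with modulus $\alpha+1$ and a stationary point $\bar w=(\bar x,0,\bar z):=(x,0,z)$ of (1.2). It satisfies $L(\bar w)=v\ne0$ and $\nabla_x\Psi(\bar w)=0$.

*Step 3. The Hessian of $\Psi$ in $\zeta:=(y,z)$ is positive definite at $\bar w$ for large $k$.* Its quadratic form is

$$Q(\eta,\xi)=\|\nabla h\,\eta+\nabla g\,\xi\|^2+\sum_i\psi_{bb}(s_i,z_i)\xi_i^2 .$$

Let $\xi':=(\xi_2,\dots,\xi_m)$, $B:=\max_X\|\nabla g\|$ and $\lambda:=e^T(\nabla h\,\eta+\nabla g\,\xi)$. Since $e\in T$, we have $\epsilon|\xi_1|\le|\lambda|+B\|\xi'\|$. The Cauchy–Schwarz inequality gives

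$$\epsilon^2\xi_1^2\le(1+4B^2)\big(\lambda^2+\tfrac14\|\xi'\|^2\big).$$

For $j\ge2$ we have $\psi_{bb}(s_j,z_j)=\psi_{bb}(1,z_j/s_j)\ge\frac12$ eventually. Also $\psi_{bb}(s_1,z_1)\ge-(4\epsilon\theta)^3$. Therefore

$$Q(\eta,\xi)\ge\epsilon^2\Big(\frac1{1+4B^2}-64\epsilon\theta^3\Big)\xi_1^2+\tfrac14\|\xi'\|^2 .$$

For large $k$ this is positive whenever $\xi\ne0$. If $\xi=0\ne\eta$, then $Q=\|\nabla h\,\eta\|^2>0$. Fix such a $k$.

*Step 4. A spurious strict local minimizer.* By stationarity and Step 3 there is $c_1>0$ with

$$\Psi(\bar x,\zeta)\ge\Psi(\bar w)+2c_1\|\zeta-\bar\zeta\|^2$$

for feasible $\zeta$ near $\bar\zeta$. The gradient $\nabla_x\Psi$ is Lipschitzian near $\bar w$ and vanishes at $\bar w$. Hence, for some $C_1$ and $C_2$ and all feasible $w$ near $\bar w$,

$$\begin{aligned}\Psi(w)&\ge\Psi(\bar x,\zeta)-C_1\|x-\bar x\|\big(\|x-\bar x\|+\|\zeta-\bar\zeta\|\big)\\&\ge\Psi(\bar w)+c_1\|\zeta-\bar\zeta\|^2-C_2\|x-\bar x\|^2 .\end{aligned}\tag{3.5}$$

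Choose $K>4C_2/\|v\|^2$ and define

$$\chi(x):=\tau\big(1-\exp(-K\|x-\bar x\|^2/\tau)\big),\qquad\tilde F(x):=F(x)+\chi(x)v .$$

Since $\|\nabla\chi\|\le\sqrt{K\tau}$, the smooth map $\tilde F$ has modulus $\alpha$ for small $\tau>0$. Near $\bar w$ its merit function satisfies

$$\tilde\Psi(w)\ge\Psi(w)+\chi(x)\,v^TL(w)\ge\Psi(w)+\tfrac K4\|v\|^2\|x-\bar x\|^2,$$

and $\tilde\Psi(\bar w)=\Psi(\bar w)>0$. By (3.5), $\bar w$ is a spurious strict local minimizer for $\tilde F$. As $\alpha$ was arbitrary, (iii) fails. □

Combining this theorem with Lemma 2.2(ii) gives the following.

**Corollary 3.1** *Under the assumptions of Theorem 3.2, let $X$ be convex, and let each $g_i$ be convex near each of its critical points in $X$. Then statements (ii) and (iii) of Theorem 3.2 hold if and only if every $g_i$ is quasiconvex on $X$.*

## 4. The Projected Algorithm and Examples

For closed convex $X$, Tong and Xiao give a projected trust region method for (1.2), their Algorithm 3.1. By [13, Theorem 3.1], each accumulation point of its iterates is stationary. By [13, Theorem 3.2], the whole sequence converges superlinearly if some accumulation point is a zero of $H$ at which all elements of the B-subdifferential $\partial_BH$ are nonsingular. These results now apply to nonconvex constraint functions.

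**Corollary 4.1** *Let $X$ be closed and convex, and let MFCQ and the assumptions of Corollary 2.1 hold. Then every accumulation point $w$ of that algorithm solves (1.1). If the gradients of the equality and active inequality constraints are linearly independent at such a point, the whole sequence converges to it superlinearly.*

*Proof.* The first claim follows from Corollary 2.1. For the second, let $V\in\partial_BH(w)$. By [7, Proposition 3.1], the equation $V^T(v,\eta,\xi)=0$ has the form

$$\nabla_xL\,v+\nabla h\,\eta-\nabla gD_a\xi=0,\qquad\nabla h^Tv=0,\qquad\nabla g^Tv+D_b\xi=0 .$$

Here $D_a$ and $D_b$ are nonpositive diagonal matrices with nonsingular sum. Also $(D_a)_{ii}=0$ if $s_i>0$, and $(D_b)_{ii}=0$ if $z_i>0$.

Thus $\nabla g_i^Tv=0$ whenever $z_i>0$, and (Q) gives

$$\alpha\|v\|^2\le v^T\nabla_xL\,v=-\xi^TD_aD_b\xi\le0 .$$

So $v=0$ and $D_b\xi=0$. Linear independence gives $\eta=0$ and $D_a\xi=0$, whence $\xi=0$. Therefore $V$ is nonsingular. □

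**Example 1** On the open positive quadrant let $g_1=1-x_1x_2$ and $g_2=x_1+x_2-4$. Then $1\le x_1x_2\le4$ on $X$ and $\omega_2=0$. Also $\omega_1=0$ unless $v_1v_2>0$, in which case

$$\omega_1^2=\frac{4v_1^2v_2^2}{(x_2v_1+x_1v_2)^2}\le\frac{v_1v_2}{x_1x_2}\le\frac{\|v\|^2}{2x_1x_2}.$$

So the right side of (2.5) is at most $\frac9{16}\|v\|^2$. In particular, for $F(x)=x-a$ and every $a\in R^2$, problem (1.2) has no spurious stationary point.

For $a=(1-t,1-t)$ with $t>1$, the KKT point is $x=(1,1)$, $z=(t,0)$. There $\nabla_xL$ has the eigenvalue $1-t<0$, and $\nabla g_1^T(\nabla_xL)^{-1}\nabla g_1=2/(1-t)<0$. Both (a) and the $P_0$ condition fail, even at the solution.

**Example 2** Let $h$ be affine and let MFCQ hold. Suppose that each barrier $-\log(-g_i)$ is locally convex on $X^\circ$. This holds, for instance, for $g_i=x_2^2+\dots+x_n^2-x_1^2$ on $x_1>0$. Then $g_i\,v^T\nabla^2g_iv\le(\nabla g_i^Tv)^2$ for $x\in X^\circ$ and $v\in T$, so

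$$\alpha^*\le d^*(1)\sup_X\|\nabla g\|^2,\qquad d^*(1)=0.311\ldots$$

**Example 3** The function $g=(\|x\|^2-1)(1+2\|x\|^2)$ describes the unit ball and satisfies MFCQ. Since $\nabla g(0)=0$ and $\nabla^2g(0)=-2I$, condition (Q) fails. By Theorem 3.2, spurious strict local minimizers occur for maps of arbitrarily large modulus. So convexity of the set $X$ is not enough for (1.2). In contrast, Lasserre [10] showed that for a convex objective and under mild regularity, convexity of $X$ is enough for the KKT conditions to characterize the minimizers.

**Example 4** The experiments in [13, Example 3] led to the suggestion that the stationarity conditions might be weakened further. We show that no sufficient condition can hold at all stationary points of that problem. Its unknowns are $\xi\in R^n$ and $\eta=(\eta_1,\dots,\eta_m)$, with $g_i=\|\eta_i\|^2-1$, $A=[A_1,\dots,A_m]$ and

$$\Psi=\tfrac12\|A\eta\|^2+\tfrac12\sum_i\|A_i^T\xi-b_i+2z_i\eta_i\|^2+\tfrac12\|\Phi\|^2 .$$

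Let $\bar\xi$ minimize $\|A^T\xi-b\|$ and put $r:=A^T\bar\xi-b$, so that $Ar=0$. Suppose that every block $r_i$ is nonzero. This holds with probability one for the random data in [13].

Take $\bar\eta:=\tau r$ with $\tau>0$ small, and $\bar z:=0$. Near this point $(A_i^T\xi-b_i)^T\eta_i>0$ for all $i$. So for $z\ge0$,

$$\Psi\ge\tfrac12\|A^T\xi-b\|^2\ge\tfrac12\|r\|^2=\Psi(\bar\xi,\bar\eta,0)>0 .$$

The point is a spurious local minimizer. This $\Psi$ is the merit function of the monotone map $(-A\eta,A^T\xi-b)$ with convex constraints, so (b) cannot simply be deleted from Theorem 2.1.

## 5. Conclusion

We have weakened the semidefiniteness hypothesis of Tong and Xiao by using the size, as well as the sign, of the derivatives of the Fischer–Burmeister function. For affine equalities this gives a multiplier-free stationarity condition, and under MFCQ it gives the exact threshold $\alpha^*$ for the weighted family of reformulations. For compact $X$ with locally Lipschitzian Hessians, (Q) is then necessary and sufficient for the original reformulation to work for all sufficiently strongly monotone maps.

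Two points remain open here. For $m\ge2$ and unit weights, we know $\alpha^*$ only as an upper bound for the threshold. Also, Corollary 4.1, like the results of [13], does not assert that the iterates have an accumulation point.
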